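# Quickest Detection of One Degraded Link among Many Lossy Links in Series: The Delay Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a fault degrades the wireless link that carries a sensor's measurements, packet losses are evidence of the fault. Krishna Chaythanya et al. showed that, on a single link, this evidence adds a fixed term to the information number of quickest change detection (QCD). We determine how much of that term survives on a route of $m$ links. Sampling is Bernoulli, and the links are independent, initially identical, first-come-first-served retransmission queues. One link degrades at the change point and remains stable. The decision maker sees the measurements and the sampling and reception time of every packet. For large $m$, we prove that packet timing carries between $c\,m^{-4/3}$ and $C\,m^{-4/3}(\log m)^6$ nats per packet. Hence, if only the link changes and the mean time to false alarm $\gamma$ tends to infinity, the optimal Lorden delay is $m^{4/3+o(1)}\log\gamma$. The lower bound holds for all stopping rules. It rests on a coupling in which healthy links reproduce the reception times of the degraded route exactly, at a small cost in relative entropy. A block CUSUM rule attains the exponent. A retransmission counter in the packet header reduces the delay to $O(m\log\gamma)$.

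## I. Introduction

A fault in a machine can disturb both the quantity that a sensor measures and the radio environment around it. Krishna Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan [1] turned the second effect into a resource for QCD. Their sensor samples with probability $r$ per slot and retransmits each packet until the decision maker (DM) receives it. At the change point, the measurement density moves from $f_0$ to $f_1$, and the success probability of the link moves from $p_0$ to $p_1$. With $I(\cdot,\cdot)$ denoting Kullback–Leibler (KL) divergence, they obtain the information number

$$I=r\left(\frac{I(p_1,p_0)}{p_1}+I(f_1,f_0)\right) \tag{1}$$

and the delay lower bound $(I^{-1}+o(1))\log\gamma$. The first term of (1) is the gain from watching the network.

This paper asks how far that gain extends when packets travel through relays. On one link, the sampling and reception times reveal every loss. On $m$ links, the same times reveal losses only through the end-to-end delay, where they are mixed with the queueing at every node.

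One degraded link raises the mean delay by a constant, and the delay of a packet has variance of order $m$. Independent delays would therefore allow detection from about $m$ packets. Successive delays are strongly dependent, however, and their plain average needs about $m^2$ packets. We show that the correct order is $m^{4/3}$, up to a logarithmic factor.

### A. Related Literature

We use Lorden's criterion [2], Page's CUSUM recursion [3], and Lai's change-of-measure argument [4]. The last of these bounds the delay in terms of an information number, but does not evaluate that number when the state is hidden. The evaluation in [1] uses the fact that the losses are observed. Baccelli, Kauffmann and Veitch [5] estimate the parameters of tandem queues from end-to-end probe delays. We know of no earlier result on the rate at which the information about one link, in the complete input and output record, decays with the length of the route.

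Queues in series are a form of last passage percolation [6], a fact recently used for erasure links in [7]. With geometric service, passage times across $m$ links fluctuate on the scale $m^{1/3}$ [8], and maximizing paths wander on the scale $m^{2/3}$. These are the Kardar–Parisi–Zhang exponents. Our fluctuation estimates are versions of those in [9]–[11]. We derive them by the method of Emrah, Janjigian and Seppäläinen [10], which uses an identity of Rains. The variance bound behind our detector is a queueing counterpart of the $t^{1/3}$ diffusivity of exclusion processes [12].

Such estimates describe particular statistics, and do not rule out a much better one. For that we bound the KL divergence itself. The proof borrows Marton's sequential coupling [13], the idea of coupling by change of measure [14], and the use of Harris's inequality on a grid to bound lower-tail probabilities from below [15]. The new step is to thin the disagreements of Marton's coupling. This converts a way of making the route much faster into a much cheaper way of making it slightly slower, by exactly the required amount for every packet.

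### Our Contributions

The results assume fixed $0<r<p_1<p_0<1$, one degraded link, and large $m$.

1. We show that the term $I(p_1,p_0)/p_1$ in (1) is replaced by a number $K_m\le Cm^{-4/3}(\log m)^6$. As $\gamma\to\infty$, this bounds the delay of every stopping rule from below (Theorem 1).
2. We construct a CUSUM rule that uses timing alone and has delay at most $Cm^{4/3}\log\gamma$ for all $\gamma\ge2$ (Theorem 2). It follows that $K_m\ge cm^{-4/3}$, so the exponent is exact (Corollary 1).
3. We show that a header field counting transmission attempts gives delay $O(m\log\gamma)$ (Proposition 1).

## II. System Model and Notation

Time is slotted, and the sensor samples in each slot independently with probability $r$. Packets cross links $1,\dots,m$ in order. Each link has an unlimited first-come-first-served queue and attempts its oldest packet once per slot until it succeeds. A packet that joins a queue in one slot can be attempted from the next slot on. The route is empty at time $0$.

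The change point $\nu\ge0$ is unknown. Measurements taken up to slot $\nu$ have density $f_0$, and later ones have density $f_1$, with $I(f_1,f_0)<\infty$. We allow $f_0=f_1$. Attempts on one link $i^*$ succeed with probability $p_1$ after slot $\nu$. All other attempts succeed with probability $p_0$. We call a link with success probability $p_0$ *healthy*.

**Assumption 1.** Given $\nu$, the sampling decisions, the measurements and the outcomes of all attempts are independent.

**Assumption 2.** $0<r<p_1<p_0<1$.

**Assumption 3.** At the end of slot $t$, the DM knows the sampling slots and reception slots up to $t$, and the measurements received. These generate $\mathcal F_t$. The DM does not observe the relays.

We use the following notation.

- $\mathbb P_\nu$ and $\mathbb E_\nu$ refer to change point $\nu$. Thus $\mathbb P_0$ is the post-change law and $\mathbb P_\infty$ is the pre-change law.
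- $\mathrm{Geo}(p)$ is the geometric law on $\{1,2,\dots\}$ with mean $1/p$. We put $\pi=\mathrm{Geo}(p_0)$ and $q=1-p_0$.
- Packet $n$ is sampled in slot $t_n$, needs $S(i,n)$ attempts on link $i$, and leaves that link in slot $G(i,n)$. It is received in slot $d_n=G(m,n)$.
- $w_j=(1-r)/(p_j-r)$ for $j=0,1$, and $\xi=qr^2/(p_0-r)^2$.
- Positive constants $c,C$ may change between occurrences. They, and the meaning of "large $m$", depend only on $(r,p_0,p_1)$.

The worst-case average detection delay (ESADD) of a stopping time $T$, and its optimal value, are

$$\overline{\mathbb E}_1[T]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu],\qquad \mathcal D_m(\gamma)=\inf_{\mathbb E_\infty[T]\ge\gamma}\overline{\mathbb E}_1[T].$$

The queues obey

$$G(i,n)=\max\{G(i-1,n),G(i,n-1)\}+S(i,n), \tag{2}$$

with $G(0,n)=t_n$ and $G(i,0)=0$. For $k\le n$, let $L(k,n)$ be the largest sum of $S$ along a path from $(1,k)$ to $(m,n)$ whose steps increase one coordinate by one. Iterating (2) gives

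$$d_n=\max_{k\le n}\,[\,t_k+L(k,n)\,]. \tag{3}$$

We call any maximizing $k$ a *root* of $n$. The same notation applies to any group of consecutive links.

In the *stationary route*, the success probabilities are constant in time, packets are indexed by $\mathbb Z$, $t_0=0$, and the sampling gaps are i.i.d. $\mathrm{Geo}(r)$. The maximum in (3) then runs over all integers $k\le n$ and is attained. We use the following standard forms of Burke's theorem [16], [17].

- **(B1)** In the stationary route, for each $i$, the gaps $G(i,n)-G(i,n-1)$ are i.i.d. $\mathrm{Geo}(r)$.
- **(B2)** In the stationary route, for each $n$, the sojourn times $G(i,n)-G(i-1,n)$ are independent and geometric. The mean is $(1-r)/(p-r)$ at a link with success probability $p$.
- **(B3)** Under $\mathbb P_0$ and $\mathbb P_\infty$, the vector of queue lengths is positive recurrent.

## III. Detection from End-to-End Timing

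### A. Log likelihood ratio analysis

The position of the degraded link does not affect the post-change law of the observations. This is the geometric version of Weber's interchangeability theorem [18], [19].

**Lemma 1.** *Under $\mathbb P_0$, the joint law of $(L(k,n))_{1\le k\le n}$ does not depend on $i^*$.*

*Proof.* See Appendix A. ∎

Call $\nu$ a *renewal slot* if the route is empty at the end of slot $\nu$. The DM can recognize these slots. They divide its observations into cycles, which are i.i.d. under $\mathbb P_0$ and under $\mathbb P_\infty$. The cycle length $R$ has finite mean by (B3).

Let $\Lambda$ be the log likelihood ratio of $\mathbb P_0$ to $\mathbb P_\infty$ for the observations in one cycle. It is the sum of a timing term and one term per measurement. A cycle contains $r\,\mathbb E_0[R]$ packets on average, so the information number is

$$I_m:=\frac{\mathbb E_0[\Lambda]}{\mathbb E_0[R]}=r\,\big(K_m+I(f_1,f_0)\big), \tag{4}$$

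where $K_m$ is the mean of the timing term divided by $r\,\mathbb E_0[R]$. Thus $K_m$ is the timing information per packet.

The two timing laws differ, and revealing all attempts can only increase the divergence. Hence $0<K_m\le I(p_1,p_0)/p_1$. For $m=1$ the timing determines the attempts, and (4) reduces to (1).

Let $\mathcal K_N$ be the KL divergence of the $\mathbb P_0$-law of $(t_n,d_n)_{1\le n\le N}$ from its $\mathbb P_\infty$-law.

**Lemma 2.** *For every $m$,*

$$\text{(a)}\ \ \liminf_{\gamma\to\infty}\frac{\mathcal D_m(\gamma)}{\log\gamma}\ge\frac1{I_m},\qquad\qquad \text{(b)}\ \ K_m\le\limsup_{N\to\infty}\frac{\mathcal K_N}{N}.$$

*Proof sketch.* Both parts apply the law of large numbers to the cycles. Appendix B gives the proof. ∎

### B. Asymptotic analysis

**Theorem 1 (Lower bound on ESADD).** *Under Assumptions 1–3, for all large $m$,*

$$K_m\le Cm^{-4/3}(\log m)^6 .$$

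*Consequently, even if the DM knows $i^*$,*

$$\liminf_{\gamma\to\infty}\frac{\mathcal D_m(\gamma)}{\log\gamma}\ \ge\ \frac{1}{r\,\big(I(f_1,f_0)+Cm^{-4/3}(\log m)^6\big)}.$$

The proof occupies Section IV.

We next describe a detector. The roots of packet $n$ typically lie near $n-\xi m$. We therefore compare its reception slot with the sampling slot of that earlier packet. With $n_m=\lfloor\xi m\rfloor$, put

$$U_n=d_n-t_{n-n_m}-n_m/r-mw_0. \tag{5}$$

In the stationary route, $U_n$ has mean $0$ before the change and mean $\Delta=w_1-w_0>0$ after it.

Let $M=\lceil C_0m^{4/3}\rceil$, and let block $b$ consist of packets $bM+1,\dots,(b+1)M$. For $b\ge1$, set $\beta_b=1$ if

$$d_{(b+1)M}>t_{(b+2)M}\qquad\text{or}\qquad \frac1M\sum_{n\in\text{block }b}U_n\ge\frac\Delta2, \tag{6}$$

and set $\beta_b=0$ otherwise. The first condition is a timeout, which ensures that the DM knows $\beta_b$ in slot $t_{(b+2)M}$. Starting from $\mathsf C_0=0$, define

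$$\mathsf C_b=(\mathsf C_{b-1}+2\beta_b-1)^+,\qquad b^*=\min\{b:\mathsf C_b>h\},\qquad T(h)=t_{(b^*+2)M}. \tag{7}$$

This rule uses neither the measurements nor $i^*$.

**Theorem 2 (Upper bound on CUSUM ESADD).** *Under Assumptions 1–3, there is a constant $C_0$ such that, for all large $m$, all $i^*$ and all $\gamma\ge2$, the rule $T=T(\log(16\gamma))$ satisfies*

$$\mathbb E_\infty[T]\ge\gamma,\qquad \overline{\mathbb E}_1[T]\le Cm^{4/3}\log\gamma.$$

*Proof sketch.* The $U_n$ have size $m^{1/3}$ and are correlated over $m^{2/3}$ packets. A block average therefore has variance $O(m^{4/3}/M)$. A backlog present at the change point can only increase the bits $\beta_b$. Appendix E gives the proof. ∎

**Corollary 1.** *Under Assumptions 1–3, for all large $m$,*

$$cm^{-4/3}\le K_m\le Cm^{-4/3}(\log m)^6 .$$

*If $f_0=f_1$, then*

$$\frac{c\,m^{4/3}}{(\log m)^6}\le\liminf_{\gamma\to\infty}\frac{\mathcal D_m(\gamma)}{\log\gamma}\le\limsup_{\gamma\to\infty}\frac{\mathcal D_m(\gamma)}{\log\gamma}\le Cm^{4/3}.$$

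*Proof.* The number $K_m$ does not depend on $f_0,f_1$. Taking $f_0=f_1$, Lemma 2(a) and Theorem 2 give $1/(rK_m)\le Cm^{4/3}$. The other inequalities follow directly from Theorems 1 and 2. ∎

### C. Extension to retransmission counters

**Proposition 1.** *Suppose that, in addition, packet $n$ reports its total number of attempts $\sum_iS(i,n)$ to the DM. For all large $m$ and all $\gamma\ge2$, there is a rule, not depending on $i^*$, with $\mathbb E_\infty[T]\ge\gamma$ and $\overline{\mathbb E}_1[T]\le Cm\log\gamma$.*

*Proof.* See Appendix F. ∎

**Discussion 1.** On one link the counter is redundant, since it can be computed from the timing. On a long route with $f_0=f_1$, it shortens the optimal delay by a factor of at least $m^{1/3-o(1)}$ as $\gamma\to\infty$.

## IV. Imitating a Degraded Link with Healthy Links

To bound $\mathcal K_N$, we perturb the attempt counts of a healthy route so that its reception slots equal those of a degraded route. Each packet must be delayed by a few slots. It suffices to add these slots along maximizing paths, but we must choose where to add them without looking ahead. We will locate suitable sites by coupling with a route that is conditioned to be fast.

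Throughout this section, $\lambda=(\log m)^{12/11}$. Thus $e^{-c\lambda}$ decays faster than any power of $m$.

### A. Fluctuations of a healthy route

Consider a stationary route of $s$ healthy links. For $k\le n$, put

$$\bar L(k,n)=L(k,n)-\frac{n-k}{r}-sw_0,\qquad \bar G(k,n)=d_n-t_k-\frac{n-k}{r}-sw_0 .$$

By (3), $\bar L(k,n)\le\bar G(k,n)$, with equality when $k$ is a root of $n$. By (B2), $\bar G(k,n)$ has mean zero. As in (5), write $n_s=\lfloor\xi s\rfloor$ and $U_n=\bar G(n-n_s,n)$.

**Lemma 3.** *There is a constant $\delta>0$ such that, for all large $s$, all $k\le n$ and all $y\ge0$:*

*(a)* $\ \mathbb E\exp\big(s^{-1/3}\bar L(k,n)\big)\le C\exp\big(-c\,|n-k-\xi s|\,s^{-2/3}\big)$;

*(b)* $\ \mathbb P\big(n\text{ has a root }l\text{ with }|n-l-\xi s|\ge ys^{2/3}\big)\le Ce^{-cy}$;

*(c)* $\ \mathbb P(|U_n|\ge ys^{1/3})\le Ce^{-cy}$;

*(d)* $\ \mathbb P\big(\bar G(k,n)\le-\delta s^{1/3}\big)\ge\delta$.

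*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $m$ be large, $s=m-2$ and $N\ge m$. For $s$ healthy links, the event*

$$A=\{\bar L(k,n)\le-3\lambda s^{1/3}\ \text{ for all }1\le k\le n\le N\}$$

*satisfies $\log(1/\mathbb P(A))\le CN\lambda^{7/2}m^{-2/3}$.*

*Proof sketch.* We split the links into about $\lambda^{3/2}$ groups and make each group slightly fast, using Lemma 3(d) and Harris's inequality. Appendix D gives the proof. ∎

### B. Construction of the coupling

By Lemma 1 we may take $i^*=1$. Fix $N\ge m$. Call links $2,\dots,m-1$ the *middle links*, and let $A$ be the event of Lemma 4 for these $s=m-2$ links. Put

$$\eta=2\lambda s^{-1/3},$$

which is less than $1$ for large $m$.

We construct arrays $S$ and $\hat S$ on the sites $x=(i,n)$, $1\le i\le m$, $1\le n\le N$. They define $G$ and $\hat G$ through (2), with the same sampling slots. Let

$$\psi(x)=G(x)-\hat G(x),$$

$$\phi(i,n)=\max\{G(i-1,n),G(i,n-1)\}-\max\{\hat G(i-1,n),\hat G(i,n-1)\}.$$

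Thus $\phi(x)$ is the lead of the second route when service at $x$ begins, and $\psi(x)=\phi(x)+S(x)-\hat S(x)$ is its lead when that service ends.

Draw the sampling slots first. Then visit the sites link by link, and in packet order within a link. Let $\mathcal H_x$ be generated by everything drawn before site $x$. It determines $\phi(x)$. At $x$, use fresh randomness as follows.

1. **First link.** Draw $S(x)\sim\mathrm{Geo}(p_1)$ and $\hat S(x)\sim\pi$, coupled so that $\hat S(x)\le S(x)$.

2. **Middle links.** Here we also build an auxiliary array $\tilde S$. Take an i.i.d. $\pi$ array conditioned on $A$, and let $\tilde\pi_x$ be the law of its entry at $x$ given that its earlier entries equal those of $\tilde S$. Draw $(S(x),\tilde S(x))$ from a maximal coupling of $\pi$ and $\tilde\pi_x$. Toss an independent coin with heads probability $\eta$. Call $x$ *marked* if the coin shows heads and $S(x)\ne\tilde S(x)$. Set
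$$\hat S(x)=S(x)+\mathbf 1\{x\text{ is marked and }\phi(x)\ge1\}.$$

3. **Last link.** Draw $S(x)\sim\pi$ and set $\hat S(x)=S(x)+\phi(x)$.

By induction, $\phi\ge0$ and $\psi\ge0$ at every site. The construction has the following properties.

- The pair $(t,S)$ has the law $\mathbb P_0$.
- The array $\tilde S$ has the i.i.d. $\pi$ law conditioned on $A$.
- The coins are independent of $(t,S,\tilde S)$.
- $\hat G(m,n)=G(m,n)$ for every $n$.

### C. Analysis of the cost

**Lemma 5.** *The coupling gives*

$$\mathcal K_N\le2\Big(1+\frac1q\Big)\eta^2\log\frac1{\mathbb P(A)}+\log\frac1q\,\sum_{n=1}^N\mathbb E[\psi(m-1,n)].$$

*Proof.* Applied to $(t,\hat S)$, recursion (2) produces the $\mathbb P_0$-law of $(t_n,d_n)_{n\le N}$. Applied to $t$ and an independent i.i.d. $\pi$ array, it produces the $\mathbb P_\infty$-law. Let $\hat\pi_x$ be the law of $\hat S(x)$ given $\mathcal H_x$. Data processing, the chain rule and convexity of KL divergence give

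$$\mathcal K_N\le\sum_x\mathbb E[I(\hat\pi_x,\pi)].$$

On the first link, $\hat\pi_x=\pi$, so these terms vanish.

On the last link, $\hat\pi_x$ is $\pi$ shifted by $\phi(x)$, so $I(\hat\pi_x,\pi)=\phi(x)\log(1/q)$. Since $\psi(m,n-1)=0$, we have $\phi(m,n)\le\psi(m-1,n)$.

On a middle link, $\hat\pi_x=\pi$ if $\phi(x)=0$. Otherwise put $g_j=(1-\tilde\pi_x(j)/\pi(j))^+$ for $j\ge1$, and $g_0=0$. Under a maximal coupling, the event $\{S(x)=j,\ \tilde S(x)\ne j\}$ has conditional probability $\pi(j)g_j$. Hence

$$\frac{\hat\pi_x(j)}{\pi(j)}=1+\eta\Big(\frac{g_{j-1}}{q}-g_j\Big).$$

Bounding KL divergence by $\chi^2$ divergence, we obtain

$$I(\hat\pi_x,\pi)\le\eta^2\sum_j\pi(j)\Big(\frac{g_{j-1}^2}{q^2}+g_j^2\Big)=\eta^2\Big(1+\frac1q\Big)\sum_j\pi(j)g_j^2 .$$

The inequality $((1-z)^+)^2\le2(z\log z-z+1)$ for $z\ge0$ gives $\sum_j\pi(j)g_j^2\le2I(\tilde\pi_x,\pi)$. Finally, by the chain rule, the sum of $\mathbb E[I(\tilde\pi_x,\pi)]$ over the middle sites equals $\log(1/\mathbb P(A))$. ∎

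The next lemma shows that the last link rarely has any lead left to remove.

**Lemma 6.** *For large $m$, $\ \limsup_{N\to\infty}N^{-1}\sum_{n=1}^N\mathbb E[\psi(m-1,n)]\le m^{-2}$.*

*Proof.* Adjoin independent packets $n\le0$ to $(t,S)$. This gives a stationary route $G^*\ge G$ whose first link is degraded. Put $a_l=G^*(1,l)$. By (B1), the middle links with input $(a_l)$ form a stationary healthy route, so Lemma 3 applies to them. Also, $a_l=G(1,l)$ from the first packet $l\ge1$ that finds the stationary first queue empty. That index is almost surely finite.

Fix $n$. Outside an event of probability at most $m^Ce^{-c\lambda}+\varepsilon_n$, where $\varepsilon_n\to0$ for fixed $m$ and does not depend on $N$, the following hold.

(i) For the stationary middle links, $n$ has a root $k\ge1$ with $|n-k-\xi s|\le\lambda s^{2/3}$ and $a_k=G(1,k)$.

(ii) For this root, $\bar L(k,n)\ge-2\lambda s^{1/3}$.

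(iii) For $n-2\xi s\le l\le n$, all middle entries $S(i,l)$ and all sojourn times $a_l-t_l$ are at most $\lambda$.

Statement (i) follows from Lemma 3(b). For (ii), $\bar L(k,n)=\bar G(k,n)$ differs from $U_n$ by a centered sum of at most $\lambda s^{2/3}+1$ consecutive gaps of $(a_l)$, starting at index $n-n_s$. By Bernstein's inequality and a union bound, all such sums are at most $\lambda s^{1/3}$ in absolute value, outside probability $Cme^{-c\lambda}$. Lemma 3(c) bounds $U_n$. Statement (iii) is a union bound over geometric tails.

Assume (i)–(iii). Let $\Gamma$ be a path from $(2,k)$ to $(m-1,n)$ that maximizes the sum of $S$, with $k$ and $\Gamma$ chosen without reference to the coins. Since $\tilde S\in A$, statement (ii) gives

$$\sum_{x\in\Gamma}\big(S(x)-\tilde S(x)\big)\ge\lambda s^{1/3}.$$

Each summand is at most $\lambda$ by (iii). So $S$ and $\tilde S$ disagree on at least $s^{1/3}$ sites of $\Gamma$. Conditionally on the sampling slots and the arrays $S,\tilde S$, the number of marked sites on $\Gamma$ is binomial with mean at least $2\lambda$. By Chernoff's bound it is at least $\lambda$, outside probability $e^{-\lambda/4}$.

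We now follow the lead along $\Gamma$. By (i),

$$G(m-1,n)\ge G(1,k)+\sum_{x\in\Gamma}S(x)=G^*(m-1,n)\ge G(m-1,n).$$

Hence $G(x)=G(x')+S(x)$ for every $x\in\Gamma$ and its predecessor $x'$, where the predecessor of $(2,k)$ is $(1,k)$. It follows that $\phi(x)\le\psi(x')$, and therefore

$$\psi(x)\le\big(\psi(x')-\mathbf 1\{x\text{ is marked}\}\big)^+ .$$

The initial lead satisfies $\psi(1,k)\le a_k-t_k\le\lambda$. If $\Gamma$ has at least $\lambda$ marks, then $\psi(m-1,n)=0$.

In all cases, $\psi(m-1,n)\le G^*(m-1,n)-t_n$, which has second moment at most $Cm^2$ by (B2). The Cauchy–Schwarz inequality gives

$$\mathbb E[\psi(m-1,n)]\le Cm\,(m^Ce^{-c\lambda}+\varepsilon_n)^{1/2}.$$

Averaging over $n$ proves the lemma. ∎

*Proof of Theorem 1.* Lemma 2(b) and Lemmas 4–6 give

$$K_m\le C\eta^2\lambda^{7/2}m^{-2/3}+Cm^{-2}\le C\lambda^{11/2}m^{-4/3}=Cm^{-4/3}(\log m)^6 .$$

The delay bound follows from (4) and Lemma 2(a). ∎

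**Discussion 2.** Ignoring logarithms, a speed-up of $m^{1/3}$ slots costs $m^{-2/3}$ nats per packet. The imitation needs a shift of only $O(1)$ slots, so it keeps a fraction $\eta\approx m^{-1/3}$ of the disagreements. The cost is quadratic in $\eta$, which gives $m^{-4/3}$.

## V. Discussion

*Observing the last link.* In [1], the DM sees whether each slot on its own link was idle, failed or successful. Suppose it also sees this here, and that $i^*<m$. The timing and channel observations for the first $N$ packets are then functions of $(t_n,G(m-1,n))_{n\le N}$ and of the independent counts $S(m,n)$, whose law does not change. Their divergence is at most that of a route with $m-1$ links. The proof of Lemma 2 is unaffected, so the delay bound of Theorem 1 still holds.

*The role of the lag.* The ordinary delay of packet $n$ is

$$d_n-t_n=U_n-(t_n-t_{n-n_m}-n_m/r)+mw_0 .$$

In the stationary healthy route, the term in parentheses has long-run variance $n_m^2(1-r)/r^2$. That of $U_n$ is $O(m^{4/3})$, by Lemma 7 in Appendix E. The ordinary delays therefore have long-run variance of order $m^2$. The lag in (5) removes the dominant part of this noise, which comes from the known sampling process.

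## VI. Conclusion

On a stable route of $m$ initially identical lossy links, the degradation of one link contributes $m^{-4/3+o(1)}$ nats per packet to the end-to-end timing. This limits the gain from network-aware detection identified in [1]. When only the link changes, a block CUSUM rule is optimal as $\gamma\to\infty$ up to a factor $O((\log m)^6)$, and a retransmission counter lowers the exponent to at most $1$.

We have not removed the logarithmic factor. Our constants are not uniform as $r\to0$, $r\to p_1$ or $p_1\to p_0$. Routes with unequal links or cross traffic remain open.

## Appendix A: Proof of Lemma 1

We use the coupling idea of [19]. It suffices to exchange two adjacent links, with counts $S_n\sim\mathrm{Geo}(p_1)$ on the first and $S'_n\sim\mathrm{Geo}(p_0)$ on the second.

Let $W_0\sim\mathrm{Geo}((p_0-p_1)/(1-p_1))$ be independent of these counts. For $n\ge1$, define

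$$z_n=S_n-W_{n-1},\qquad W_n=S_n'+z_n^-,\qquad V_n=S_n-z_n^+,\qquad V'_n=S'_n+z_n^+ .$$

The minimum of two independent geometric variables is geometric and independent of their difference. So $V_1=\min(S_1,W_0)$ is $\mathrm{Geo}(p_0)$ and independent of $z_1$. Exchanging $V_1$ with $S_1'$ shows that $(W_1,V_1',V_1)$ has the law of $(W_0,S_1,S_1')$. By induction, all the $V_n\sim\mathrm{Geo}(p_0)$ and $V'_n\sim\mathrm{Geo}(p_1)$ are independent.

Put $a_n=S_1+\dots+S_n$ and $b_n=a_n+W_n$. Then $V_n'=b_n-b_{n-1}$ and $z_n=a_n-b_{n-1}$. For $k\le l\le n$,

$$\sum_{j=k}^lS_j+\sum_{j=l}^nS'_j=b_n-a_{k-1}-\Big(z_l^-+\sum_{l<j\le n}z_j^+\Big),$$

$$\sum_{j=k}^lV_j+\sum_{j=l}^nV'_j=b_n-a_{k-1}-\Big(z_l^-+\sum_{k\le j<l}z_j^+\Big).$$

If some $z_j\ge0$ with $k\le j\le n$, both expressions in parentheses have minimum $0$ over $l$. It is attained at the last and the first such index, respectively. Otherwise both have minimum $\min_lz_l^-$. Thus $(S,S')$ and $(V,V')$ give the same passage times across the two links for all $k\le n$, and hence the same passage times across the route. ∎

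## Appendix B: Proof of Lemma 2

(a) Fix $\epsilon\in(0,1/3)$ and a rule with $\mathbb E_\infty[T]\ge\gamma$. Put

$$\ell=\lfloor(1-3\epsilon)I_m^{-1}\log\gamma\rfloor,\qquad B=\lceil(1-2\epsilon)\log\gamma/\mathbb E_0[\Lambda]\rceil .$$

Let $E_\nu\in\mathcal F_\nu$ be the event that $\nu$ is a renewal slot and $T>\nu$. The cycles that begin before $T$ have total length at least $T$. Wald's identity therefore gives $\sum_\nu\mathbb P_\infty(E_\nu)\ge\gamma/\mathbb E_\infty[R]$. Also $\sum_\nu\mathbb P_\infty(E_\nu,\,T\le\nu+\ell)\le\ell$. So some $\nu$ has $\mathbb P_\infty(E_\nu)>0$ and

$$\mathbb P_\infty(T\le\nu+\ell\mid E_\nu)\le2\ell\,\mathbb E_\infty[R]/\gamma .$$

The laws $\mathbb P_\nu$ and $\mathbb P_\infty$ agree on $\mathcal F_\nu$. On $E_\nu$, the later cycles are i.i.d. and independent of $\mathcal F_\nu$ under both. With conditional $\mathbb P_\nu$-probability $1-o(1)$, uniformly in $T$ and $\nu$, the next $B$ cycles last at least $\ell$ slots and have log likelihood ratio at most $(1-\epsilon)\log\gamma$. Changing measure on these cycles gives

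$$\mathbb P_\nu(T\le\nu+\ell\mid E_\nu)\le2\ell\,\mathbb E_\infty[R]\,\gamma^{-\epsilon}+o(1)=o(1).$$

Hence $\overline{\mathbb E}_1[T]\ge(1-o(1))\ell$. Let $\epsilon\downarrow0$.

(b) Put $\bar n=r\,\mathbb E_0[R]$ and $N=\lceil(1+\epsilon)\bar nB\rceil$, where now $B\to\infty$. Let $F$ be the event that the first $B$ cycles contain fewer than $N$ packets and have timing log likelihood ratio at least $(1-\epsilon)\bar nBK_m$. It is determined by $(t_n,d_n)_{n\le N}$. We have $\mathbb P_0(F)\to1$ and $\mathbb P_\infty(F)\le e^{-(1-\epsilon)\bar nBK_m}$. Data processing gives

$$\mathcal K_N\ge\mathbb P_0(F)(1-\epsilon)\bar nBK_m-\log2 .$$

Divide by $N$, let $B\to\infty$, and let $\epsilon\downarrow0$. ∎

## Appendix C: Proof of Lemma 3

For $u\in(\log q,0)$, let $\mathbb P^u$ denote the stationary healthy route with sampling probability $1-e^u$. The actual value is $u_0=\log(1-r)$. The mean gap and the mean sojourn time are

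$$\alpha(u)=\frac1{1-e^u},\qquad\omega(u)=\frac1{1-qe^{-u}} .$$

The function $g=\xi\alpha+\omega$ satisfies $g'(u_0)=0$ and $g''>0$. For $N\ge1$, put

$$j=N-\xi s,\qquad\theta=s^{-1/3},\qquad\mu=N\alpha+s\omega=sg+j\alpha .$$

For $|z-u_0|\le4\theta$,

$$\mu'(z)=j\alpha'(z)+O(s^{2/3}),\qquad c\le\alpha'(z)\le C. \tag{8}$$

Take gaps $\tau_l^u\sim\mathrm{Geo}(1-e^u)$ for $1\le l\le N$, and sojourn times $W_i^v\sim\mathrm{Geo}(1-qe^{-v})$ of packet $0$ for $1\le i\le s$. These are independent of each other and of the counts of packets $1,\dots,N$. Couple the parameters so that $\tau_l^u$ increases with $u$ and $W_i^v$ decreases with $v$. Packet $N$ is then received in slot $G^{u,v}=\max(H^u,V^v)$, where

$$H^u=\max_{1\le k\le N}\Big[\sum_{l\le k}\tau_l^u+L(k,N)\Big],\qquad V^v=\max_{1\le i\le s}\Big[\sum_{l\le i}W_l^v+L_i\Big],$$

and $L_i$ is the largest path sum from $(i,1)$ to $(s,N)$. By (B2), the case $v=u$ is the stationary route $\mathbb P^u$. There $H^u$ and $V^u$ are the maxima in (3) over $k\ge1$ and over $k\le0$.

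Rains's identity states that

$$\mathbb E\,e^{(v-u)G^{u,v}}=\exp\int_u^v\mu(z)\,dz . \tag{9}$$

To verify it as in [10], write $G^{u,v}$ as the sum of the $N$ gaps and the $s$ sojourn times of packet $N$. Tilting a gap by $e^{(v-u)\tau}$ changes its parameter to $v$, with normalizing factor $e^{v-u}(1-e^u)/(1-e^v)=\exp\int_u^v\alpha$. The tilted route is stationary. By (B2), the sojourn times of packet $N$ are then independent, and each contributes $(e^v-q)/(e^u-q)=\exp\int_u^v\omega$.

**(a)** We have $L(1,N)\le G^{u,v}$. Take $(u,v)=(u_0-\theta,u_0)$ if $j\ge0$, and $(u,v)=(u_0,u_0+\theta)$ otherwise. By (8) and (9),

$$\mathbb E\,e^{\theta(L(1,N)-\mu(u_0))}\le e^{C-c|j|\theta^2}.$$

With $N=n-k+1$, this is (a).

**(b)** We prove the bound under $\mathbb P^u$ for all $|u-u_0|\le2\theta$. If $N$ has a root $k\ge1$, then $H^u\ge V^u$. Monotonicity then gives $G^{u+\theta,u}=G^{u+\theta,u+2\theta}$. For $j<0$, the Cauchy–Schwarz inequality, (9) and (8) yield

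$$\begin{aligned}\mathbb P(H^u\ge V^u)&\le\big(\mathbb E\,e^{-\theta G^{u+\theta,u}}\ \mathbb E\,e^{\theta G^{u+\theta,u+2\theta}}\big)^{1/2}\\&=\exp\Big(\frac12\int_u^{u+\theta}[\mu(z+\theta)-\mu(z)]\,dz\Big)\le e^{C-c|j|\theta^2}.\end{aligned}$$

If $N$ has a root $k\le0$, then $V^u\ge H^u$ and $G^{u,u-\theta}=G^{u-2\theta,u-\theta}$. For $j>0$, the same steps yield

$$\mathbb P(V^u\ge H^u)\le\exp\Big(-\frac12\int_{u-2\theta}^{u-\theta}[\mu(z+\theta)-\mu(z)]\,dz\Big)\le e^{C-cj\theta^2}.$$

We may assume $y\ge1$. Apply the first bound with $N=\lfloor\xi s-ys^{2/3}\rfloor+1$ and the second with $N=\lceil\xi s+ys^{2/3}\rceil$, and use stationarity. If the first value is less than $1$, the corresponding event is empty.

**(c)** Take $N=n_s$ and $|u-u_0|\le\theta$. We bound the tails of $G^{u,u}-\mu(u)$, which has the law of $U_n$ when $u=u_0$. By Markov's inequality, (8) and (9), outside probability $Ce^{-y}$,

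$$G^{u-\theta,u}\le\mu(u)+ys^{1/3},\qquad G^{u+\theta,u}\ge\mu(u)-ys^{1/3}.$$

Let $k$ and $k'$ be the positive parts of the largest roots of $N$ in the stationary routes with parameters $u$ and $u+\theta$. Then

$$G^{u,u}-G^{u-\theta,u}\le\sum_{l=1}^{k}(\tau_l^u-\tau_l^{u-\theta}),\qquad G^{u+\theta,u}-G^{u,u}\le\sum_{l=1}^{k'}(\tau_l^{u+\theta}-\tau_l^u).$$

For the second inequality, the left side is zero unless $H^{u+\theta}>V^u\ge V^{u+\theta}$, and in that case $k'$ attains $H^{u+\theta}$.

For $y\ge1$, part (b) gives $k,k'\le ys^{2/3}$ outside probability $Ce^{-cy}$. Extended to $\lfloor ys^{2/3}\rfloor$ terms, each sum above has mean at most $Cys^{1/3}$. Bernstein's inequality, applied to each sequence of gaps, shows that it exceeds its mean by $ys^{1/3}$ with probability at most $Ce^{-cy}$. Rescaling $y$ proves (c).

**(d)** Let $Y=\bar G(k,n)$, $N=n-k$ and $j=N-\xi s$. Up to sign, $Y-U_n$ is a centered sum of $|N-n_s|$ gaps. Hence (c) gives

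$$(\mathbb E Y^2)^{1/2}\le C(s^{1/3}+|j|^{1/2}),\qquad\mathbb E|Y|\ge c|j|^{1/2}-Cs^{1/3}.$$

Since $\mathbb EY=0$, we have $\mathbb EY^-=\mathbb E|Y|/2$. By the Paley–Zygmund inequality for $Y^-$, it suffices to prove $\mathbb E|Y|\ge c(s^{1/3}+|j|^{1/2})$. The last display gives this when $|j|\ge C_1s^{2/3}$, for a large constant $C_1$.

Suppose $|j|<C_1s^{2/3}$, and take $(k,n)=(0,N)$, so that $Y=d_N-\mu(u_0)$. Choose $u=u_0\pm\theta$ with $j(\alpha(u)-\alpha(u_0))\ge0$. Under $\mathbb P^u$, the mean of $Y$ is

$$\mu(u)-\mu(u_0)\ge s\,(g(u)-g(u_0))\ge cs^{1/3}.$$

Its second moment is at most $Cs^{2/3}$, by (8) and the proof of (c). Thus $\mathbb P^u(Y\ge c_1s^{1/3})\ge2c_1$ for some constant $c_1>0$. By (b), for a large constant $C_2$, the event

$$F=\Big\{\max_{|l|\le C_2s^{2/3}}[t_l+L(l,N)]\ge\mu(u_0)+c_1s^{1/3}\Big\}$$

has $\mathbb P^u(F)\ge c_1$.

This event involves only $O(s^{2/3})$ gaps. Their likelihood ratio has second moment $(1+O(\theta^2))^{O(s^{2/3})}\le C$ under $\mathbb P^{u_0}$. By Cauchy–Schwarz, $\mathbb P^{u_0}(F)\ge c_1^2/C$. Since $Y\ge c_1s^{1/3}$ on $F$, we obtain $\mathbb E|Y|\ge cs^{1/3}$. ∎

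## Appendix D: Proof of Lemma 4

First consider a group of $\sigma$ healthy links, with $\sqrt m\le\sigma\le m$. We claim that

$$\mathbb P\Big(\bar L(k,n)\le-\tfrac\delta2\sigma^{1/3}\ \text{ for all }1\le k\le n\le N\Big)\ge\exp(-CN\lambda\sigma^{-2/3}). \tag{10}$$

Feed the group with an auxiliary stationary input. Let $b=\lfloor\epsilon\sigma^{2/3}\rfloor$, and consider a box $\{k,\dots,k+b\}\times\{n,\dots,n+b\}$ with $k+b\le n$. For $(k',n')$ in the box,

$$\bar L(k',n')\le\bar G(k,n)+\Big(d_{n'}-d_n-\frac{n'-n}r\Big)-\Big(t_{k'}-t_k-\frac{k'-k}r\Big).$$

Both terms in parentheses are centered random walks, by (B1). Choose the constant $\epsilon$ small. By Kolmogorov's inequality, each walk then stays within $\delta\sigma^{1/3}/4$ outside probability $\delta/4$. With Lemma 3(d), the inequality in (10) holds on the whole box with probability at least $\delta/2$.

The pairs with $|n-k-\xi\sigma|\le\lambda\sigma^{2/3}$ can be covered by $CN\lambda\sigma^{-2/3}$ such boxes. For each remaining pair, Lemma 3(a) bounds the failure probability by $C\exp(-c|n-k-\xi\sigma|\sigma^{-2/3})\le1/2$. These bounds sum to at most $CN\sigma^{2/3}e^{-c\lambda}\le N\sigma^{-2/3}$.

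The events for the boxes and for the remaining pairs depend only on the independent counts $S$, and are decreasing in them. By Harris's inequality, their intersection has probability at least the product of their probabilities. Using $1-z\ge e^{-2z}$ on $[0,1/2]$ proves (10).

Now split the $s$ links into $J=\lceil C_3\lambda^{3/2}\rceil$ consecutive groups whose sizes differ by at most one. The centering in $\bar L$ is additive, so

$$\bar L(k,n)=\max_{k=k_0\le\dots\le k_J=n}\ \sum_{l=1}^J\bar L^{(l)}(k_{l-1},k_l),$$

where $\bar L^{(l)}$ refers to group $l$. If the event in (10) holds for every group, then

$$\bar L(k,n)\le-\tfrac\delta2J\,(s/(2J))^{1/3}\le-3\lambda s^{1/3}$$

for a large enough constant $C_3$. The groups are independent. Therefore

$$\log\frac1{\mathbb P(A)}\le CJN\lambda\,(m/J)^{-2/3}\le CN\lambda^{7/2}m^{-2/3}.\qquad∎$$

## Appendix E: Proof of Theorem 2

**Lemma 7.** *In the stationary healthy route with $m$ large, $\operatorname{Var}(U_1+\dots+U_M)\le CMm^{4/3}$ for every $M$.*

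*Proof.* Put

$$e_i=t_{i-n_m}-t_{i-1-n_m}-1/r,\qquad\kappa_i=\operatorname{Cov}(U_0,e_i),\qquad\rho_j=\operatorname{Cov}(U_0,U_j).$$

Up to a constant, $U_0=\max_{k\le0}[t_k-t_{-n_m}+L(k,0)]$. Replace $e_i$ by an independent copy $e_i'$, and call the result $U_0'$. Every term in the maximum changes by at most $|e_i-e_i'|$, and the terms with $|k+n_m|<|i|$ do not change. So $U_0=U_0'$ unless one of the two versions has a root with $|k+n_m|\ge|i|$. By Cauchy–Schwarz and Lemma 3(b),

$$|\kappa_i|=|\mathbb E[(U_0-U_0')e_i]|\le C\exp(-c|i|m^{-2/3}).$$

For $j\ge0$, we have

$$d_j-d_0-j/r=e_1+\dots+e_j+U_j-U_0 .$$

By (B1), the left side has the same variance as $e_1+\dots+e_j$. Expanding the variance of the right side gives

$$\rho_j=\rho_0+\sum_{i=1-j}^0\kappa_i-\sum_{i=1}^j\kappa_i .$$

The $U_n$ are shifts of a square-integrable function of an i.i.d. sequence, so $\rho_j\to0$. Hence

$$|\rho_j|=\Big|\sum_{i>j}\kappa_i-\sum_{i\le-j}\kappa_i\Big|\le Cm^{2/3}\exp(-cjm^{-2/3}).$$

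Summing over $j$ proves the lemma. ∎

**Step 1: Long backlogs.** Call an integer interval $\mathcal I=[k,n]$ *heavy* if $n-k\ge M$ and $L(k,n)>t_n-t_k$. Under $\mathbb P_0$ or $\mathbb P_\infty$, these events are independent for disjoint intervals.

With $l=n-k$, there are at most $(e(1+l/m))^m$ paths in the definition of $L(k,n)$. Each has $l+m$ independent counts, stochastically dominated by $\mathrm{Geo}(p_1)$. Since $1/p_1<1/r$, Chernoff's bound shows that a given path sum exceeds $t_n-t_k$ with probability at most $C^me^{-cl}$. So, once $M/m$ exceeds a suitable constant,

$$\mathbb P(\mathcal I\text{ is heavy})\le e^{-c|\mathcal I|}. \tag{11}$$

**Step 2: Local bits.** Define $\beta_b^\circ$ by (6), but with the maximum in (3) restricted to $k>(b-1)M$. These bits have three properties.

- We have $\beta_b^\circ\le\beta_b$, since (6) is monotone in the reception slots.
- The bit $\beta_b^\circ$ depends only on the gaps and counts of blocks $b-1$, $b$ and $b+1$.
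- If $\beta_b^\circ\ne\beta_b$, some packet of block $b$ has a root $k\le(b-1)M$. A heavy interval then contains block $b-1$ and ends in block $b$.

They hold for both the actual route and the stationary route.

Put $\epsilon=(2e)^{-12}$. We claim that, for large $C_0$ and $m$,

$$\mathbb P_\infty(\beta_b^\circ=1)\le\epsilon,\qquad\mathbb P_0(\beta_b^\circ=0)\le\epsilon. \tag{12}$$

In the stationary healthy route, Lemma 7 shows that the block average of $U_n$ lies within $\Delta/4$ of zero, outside probability $C/C_0$. A timeout requires a total sojourn time greater than $M$, which has probability at most $mw_0/M$. This proves the first bound.

For the second, Lemma 1 lets us place the degraded link last. Compare the stationary degraded route with a stationary healthy route that shares its input and its first $m-1$ links. Their values of $U_n$ differ by the difference of the sojourn times at the last link. By (B1), each of these two sojourn sequences is that of a single stationary queue, whose law does not depend on $m$. Their block averages tend in probability to $w_1$ and $w_0$ as $M\to\infty$. So the stationary degraded bit equals $1$ outside probability $C/C_0+o(1)$. By (11), it differs from $\beta_b^\circ$ with probability at most $CMe^{-cM}$. This proves (12).

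Local bits whose indices agree modulo $3$ are independent. If at least $\ell/4$ of $\ell$ consecutive local bits are wrong in the sense of (12), then one residue class contains at least $\ell/12$ wrong bits. A union bound over subsets gives

$$\mathbb P(\text{at least }\ell/4\text{ of }\ell\text{ consecutive local bits are wrong})\le2^\ell\epsilon^{\ell/12}=e^{-\ell}. \tag{13}$$

**Step 3: False alarms.** Work under $\mathbb P_\infty$ and fix $\ell$ consecutive blocks. Suppose that $\beta_b\ne\beta_b^\circ$ for at least $\ell/4$ of them. Then heavy intervals ending in these blocks cover at least $\ell M/4$ packets. In a minimal subcover, alternate intervals are disjoint. So some disjoint family of heavy intervals has total size at least $\ell M/8$. Summing (11) over such families bounds the probability by

$$e^{-c\ell M/16}\prod_{\mathcal I}\big(1+e^{-c|\mathcal I|/2}\big)\le\exp\big(-c\ell M/16+C\ell Me^{-cM/2}\big)\le e^{-\ell}.$$

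Here the product runs over intervals of size greater than $M$ that end in the $\ell$ blocks.

Together with (13), this shows that at least half of the $\ell$ bits $\beta_b$ equal $1$ with probability at most $2e^{-\ell}$. The event $\mathsf C_b>h$ requires this for the last $\ell$ bits, for some $\ell>h$. Hence $\mathbb P_\infty(\mathsf C_b>h)\le4e^{-h}$, and so $\mathbb P_\infty(b^*\le e^h/8)\le1/2$. It follows that

$$\mathbb E_\infty[T]\ge\mathbb E_\infty[b^*]\ge e^h/16=\gamma .$$

**Step 4: Delay.** Work under $\mathbb P_\nu$, conditionally on $\mathcal F_\nu$. Let $b_0$ be the first $b\ge1$ such that $(b-1)M$ is at least the number of packets sampled by slot $\nu$. The bits $\beta_b^\circ$ with $b\ge b_0$ involve only the counts of later packets and the gaps between those packets. They therefore have their $\mathbb P_0$-law, whatever the history.

Let $\ell>2h$. By (13) and $\beta_b\ge\beta_b^\circ$, we have $\mathsf C_{b_0+\ell-1}\ge\ell/2>h$ outside probability $e^{-\ell}$. Hence

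$$\mathbb E_\nu[(b^*-b_0)^+\mid\mathcal F_\nu]\le2h+C .$$

At most $((b^*-b_0)^++4)M$ packets are sampled in $(\nu,T]$. Wald's identity for the sampling process now gives

$$r\,\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu]\le(2h+C)M\le Cm^{4/3}\log\gamma.\qquad∎$$

## Appendix F: Proof of Proposition 1

Use the rule (7) with $M=\lceil C_0m\rceil$. Keep the timeout in (6). Replace the second condition by the condition that the block average of the counters is at least $m/p_0+(1/p_1-1/p_0)/2$.

Under $\mathbb P_\infty$ and under $\mathbb P_0$, the counters are i.i.d. with variance at most $Cm$. Their means are $m/p_0$ and $(m-1)/p_0+1/p_1$, respectively. By Chebyshev's inequality, the new condition errs with probability at most $C/C_0$. Under $\mathbb P_\infty$, a timeout has probability at most $w_0/C_0$.

Thus (11) and (12) hold for a large constant $C_0$. The local bits keep the three properties listed in Step 2 of Appendix E. So (13) and Steps 3 and 4 apply, and give $\mathbb E_\infty[T]\ge\gamma$ and $\overline{\mathbb E}_1[T]\le(2h+C)M/r\le Cm\log\gamma$. ∎
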